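# Test Inversion at Extreme Confidence Levels with Logarithmically Many Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence limit of level $1-\alpha$ that is computed by simulation ordinarily costs at least $1/\alpha$ simulations. We ask whether this cost can be avoided when the simulator returns only the value of an estimator. It cannot if the estimator is only known to be stochastically increasing in the parameter, or if simulated values are only compared with the observed one, as in Robbins–Monro search. Under a monotone likelihood ratio, however, using the values reduces the cost exponentially. We construct a limit that has finite-sample coverage in every such family and never evaluates a likelihood. For smooth families it is the best possible, up to logarithmic factors in the budget and in $\alpha$. For location families we find the sharp trade-off between budget and width. The limit for a logistic mean attains the ideal width asymptotically if and only if the budget grows faster than $\log(1/\alpha)$. For a normal mean and $\alpha^{-\gamma}$ simulations, $0<\gamma\le1$, the optimal width is asymptotically $(1+\gamma)/(2\sqrt\gamma)$ times the ideal one.

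## 1. Introduction

Many scientific models can be simulated, at a considerable cost, while the distributions of their estimators remain out of reach. The same applications often call for very small error probabilities, because of multiple testing or a convention such as the five-sigma rule. These two features conflict: a Monte Carlo test based on $n$ simulations cannot give a p-value below $1/(n+1)$ [Barnard, 1963].

We consider this conflict for confidence limits obtained by test inversion. The usual search for the endpoint is the Robbins–Monro (RM) procedure [Garthwaite and Buckland, 1992; Joseph, 2004]. Fisher, Schweiger and Rosset [2016] point out two weaknesses of RM: it does badly at extreme quantiles, and it records only whether each simulated estimate exceeds the observed one. They propose fitting a quantile regression to the simulated values. This helps in their experiments, but the asymptotic variance that they obtain for location families equals that of RM. It is natural to ask whether the two weaknesses are related. How much are the simulated values worth when the level is extreme?

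Later work has studied efficient root finding [Yu, Banerjee and Ritov, 2025], conservative inversion of Monte Carlo tests with shared random numbers [Glazer and Stark, 2024], and the cost of calibration with nuisance parameters [Zhao, 2026]. The methods we know of that reach probabilities far below $1/n$ need more than a simulator and an ordering assumption. Importance sampling needs likelihood ratios [Harrison, 2012]. The closest work in aim is that of Berns [2023], who uses such ratios to pool simulations across parameter values and obtains an exponential gain at high confidence levels. Harris and Kolmogorov [2020] use only simulated values, but rely on the exact form of an exponential family. Splitting methods need to sample conditionally on rare events [Kahn and Harris, 1951; Au and Beck, 2001].

In this paper we show that it is enough to know that the likelihood ratio is monotone. As in splitting, we write a tail probability as a product of conditional probabilities. We then bound each factor by ordinary simulation at a *different parameter value*, where the conditioning event is not rare. We call the resulting procedure a ladder.

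We prove that the ladder has finite-sample coverage (Proposition 3), and that both the simulated values and an assumption beyond stochastic monotonicity are needed (Proposition 1). We then identify, up to logarithmic factors, the best limit that a given budget allows. It is determined by one quantile curve and the density along that curve (Propositions 6 and 7). Finally, we determine the optimal width in location families (Propositions 8 and 9), and check that the coverage guarantee applies to the Watterson estimator of the mutation rate.

## 2. Why Use the Simulated Values?

Let $T$ be an estimator with distribution function $F_\theta$, $\theta\in\mathbb R$. The family $F=(F_\theta)$ is unknown. A *procedure with budget $n$* receives the observed value $T=t$ and chooses at most $n$ parameter values, adaptively and possibly at random. At each of them it receives a fresh independent draw of the estimator. It then returns an upper limit $\hat U\le\infty$. Lower limits are obtained by changing the signs of $\theta$ and $T$.

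We write $P_F^t$ for the law of the run with input $t$. The procedure is *valid* on a class of families if, for every $F$ in the class and every $\theta$,
$$
\int P_F^t(\hat U<\theta)\,dF_\theta(t)\le\alpha .
$$
As for Monte Carlo tests, this probability includes the simulation. Throughout, $L=\log(1/\alpha)\ge1$.

A family has a *monotone likelihood ratio* (MLR) if it has densities $g_\theta$ with respect to a common measure such that $g_{\theta'}(x)g_\theta(y)\le g_\theta(x)g_{\theta'}(y)$ for $x<y$ and $\theta<\theta'$. Examples are natural exponential families and location families with a log-concave density. Integrating over $x\le s<y\le t$ gives
$$
F_{\theta'}(s)F_\theta(t)\le F_\theta(s)F_{\theta'}(t),\qquad s\le t\le\infty,\quad\theta\le\theta'. \tag{2.1}
$$
This is the classical reversed hazard rate order [Shaked and Shanthikumar, 2007]. It says that $T$ is stochastically increasing in $\theta$, and remains so after conditioning on $T\le t$.

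We call a procedure a *sign procedure* if it uses each simulated value $T^*$ only through $I(T^*\le t)$. Both versions of RM cited above are sign procedures. The next proposition shows that the cost remains of order $1/\alpha$ if we give up either the MLR assumption or the values. Its first part is a contamination argument in the style of Bahadur and Savage [1956].

**Proposition 1.**

*(a) If a procedure is valid on all stochastically increasing families, then $P^t_F(\hat U<\infty)\le e(n+1)\alpha$ for every such family and every $t$. The same statement holds for the class of location families.*

*(b) If a sign procedure is valid on all MLR families, then $\inf_tP_F^t(\hat U<\infty)\le(n+1)\alpha$ for every MLR family in which $F_0$ is continuous.*

*Proof.* (a) Fix $t$ and $\theta$, and let $\delta=1/(n+1)$. Mix every member of the family with a point mass at $t$, of weight $\delta$. In the location case, mix the error distribution with a point mass at $t-\theta$ instead. The new family is in the same class. Under it, with true parameter $\theta$, we observe $T=t$ with probability at least $\delta$. Independently, no simulation is contaminated with probability at least $(1-\delta)^n\ge1/e$. Hence $\alpha\ge\delta e^{-1}P_F^t(\hat U<\theta)$. Let $\theta\to\infty$.

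(b) The family $\tilde F_\theta=F_{\min(\theta,0)}$ is MLR. At any parameter value, the probability of each sign under $\tilde F$ is at least $1-F_0(t)$ times its probability under $F$. Validity on $\tilde F$ at $\theta>0$ therefore gives
$$
\alpha\ge\int(1-F_0(t))^nP_F^t(\hat U<\theta)\,dF_0(t).
$$
Let $\theta\to\infty$ and use $\int_0^1(1-v)^n\,dv=1/(n+1)$. ∎

Every quantile of a location family is linear in $\theta$, so a linear quantile model does not by itself remove the cost.

## 3. Methodology

### 3.1 The ladder

A *ladder* consists of parameter values $\theta_1<\dots<\theta_J$ and levels $t=t_0\le t_1\le\dots\le t_{J-1}$. If $\theta\ge\theta_j$ and $F_\theta(t)>0$, then (2.1) gives
$$
F_\theta(t)=F_\theta(t_{j-1})\prod_{i<j}\frac{F_\theta(t_{i-1})}{F_\theta(t_i)}
\le F_{\theta_j}(t_{j-1})\prod_{i<j}\frac{F_{\theta_i}(t_{i-1})}{F_{\theta_i}(t_i)}=:\Pi_j. \tag{3.1}
$$
Every probability in $\Pi_j$ can be moderate while $\Pi_j$ is exponentially small in $j$. Algorithm 1 estimates each factor by the usual Monte Carlo p-value.

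The algorithm uses the number $a\in(0,\alpha)$ defined by $a(1+\log(1/a))=\alpha$, which is the critical value for a product of two independent p-values. Substitution shows that $a\ge\alpha/(4L)$.

> **Algorithm 1: An upper limit from a ladder**
>
> 1. Choose a ladder in any way, using $t$ and any pilot simulations.
> 2. Draw $B$ new values at each $\theta_j$. Let $N_j(s)$ be the number of them that are at most $s$.
> 3. For $j=1,\dots,J$, compute
> $$P_j=\frac{1+N_j(t_{j-1})}{1+B}\prod_{i<j}\frac{1+N_i(t_{i-1})}{1+N_i(t_i)}.$$
> 4. Return the smallest $\theta_j$ such that $P_i\le a$ for all $i\ge j$. Return $\infty$ if there is none.

**Proposition 2.** *Condition on $t$ and the pilot, and suppose that $F_{\theta_i}(t_{i-1})\ge v>0$ for all $i\le j$. Then*
$$
E\frac1{P_j}\le\frac1{\Pi_j},\qquad EP_j\le\Pi_j\Big(1+\frac1{(B+1)v}\Big)^j .
$$

*Proof.* The $j$ factors of $P_j$ are independent. Each has the form $(1+K)/(1+N)$, where $N\sim\mathrm{Bin}(B,q)$ and $K\mid N\sim\mathrm{Bin}(N,p)$. Here $p$ is the corresponding factor of $\Pi_j$ and $pq\ge v$, with $q=1$ for the factor from $\theta_j$. The first bound follows from the identity
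$$
E\Big[\frac{1+N}{1+K}\,\Big|\,N\Big]=\frac{1-(1-p)^{N+1}}p\le\frac1p .
$$
The same identity, applied to $N$, gives the second:
$$
E\frac{1+K}{1+N}\le p+E\frac1{1+N}\le p+\frac1{(B+1)q}\le p\Big(1+\frac1{(B+1)v}\Big).\qquad∎
$$

**Proposition 3.** *For every $B$ and every rule for choosing the ladder, Algorithm 1 is valid on all families that satisfy (2.1). In particular it is valid on all MLR families, discrete or continuous.*

*Proof.* Fix $\theta$, and condition on $t$ and the pilot. Almost surely $F_\theta(t)>0$. If no $\theta_j$ is below $\theta$, the limit covers. Otherwise let $j$ be the last index with $\theta_j<\theta$, so that $\hat U<\theta$ implies $P_j\le a$. By Proposition 2, (3.1) and Markov's inequality,
$$
P_F^t(\hat U<\theta)\le\min\{1,\,a/F_\theta(t)\}. \tag{3.2}
$$
The variable $F_\theta(T)$ is stochastically at least as large as a uniform one. The noncoverage probability is therefore at most $\int_0^1\min(1,a/v)\,dv=\alpha$. ∎

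#### 3.1.1 A p-value below $1/(n+1)$

For a test with a design fixed in advance, the change from $\alpha$ to $a$ is unnecessary.

**Proposition 4.** *Assume (2.1). Fix $\theta_1<\dots<\theta_J$ and $c_1\le\dots\le c_{J-1}$ before seeing $T$, and take $t_j=c_j\vee T$. Then $\Pr_\theta(P_J\le x)\le x$ for all $x\ge0$ and all $\theta\ge\theta_J$.*

*Proof.* Put $c_0=-\infty$, $c_J=\infty$, $\pi_0=1$ and
$$
\pi_j(t)=\prod_{i\le j}\frac{1+N_i(c_{i-1}\vee t)}{1+N_i(c_i\vee t)} .
$$
The function $\pi_j$ is nondecreasing, and $P_J=\pi_J(T)$. We show by induction that $\Pr(\pi_j(T)\le x)\le x$ when $T$ is drawn from $F_\theta$ conditioned on $T\le c_j$, for any $\theta\ge\theta_j$ with $F_\theta(c_j)>0$. By (2.1) it suffices to treat $\theta=\theta_j$.

Given $N=N_j(c_j)$, the variable $T$ and the $N$ values of batch $j$ that are at most $c_j$ are independent and identically distributed. Condition also on the number $m$ of these $N+1$ values that are at most $c_{j-1}$, and put $y=m/(N+1)$. For $j=1$ we have $m=0$.

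With probability $y$, $T$ is one of these $m$ values. Its law is then $F_{\theta_j}$ conditioned on $T\le c_{j-1}$, and $\pi_j(T)=y\,\pi_{j-1}(T)$. By induction this case contributes at most $\min(x,y)$.

Otherwise $\pi_{j-1}(T)=1$, and $(N+1)\pi_j(T)$ is at least the rank of $T$, with ties broken at random. The rank is uniform on $\{1,\dots,N+1\}$, and in this case it exceeds $m$. The contribution is at most $(x-y)_+$. The two contributions sum to at most $x$. ∎

### 3.2 What one quantile curve determines

We now ask how small a valid limit can be. Call a family *regular* if:

- $F_\theta(t)$ is twice continuously differentiable in $(\theta,t)$;
- the density $g_\theta=\partial_tF_\theta$ is positive and has the MLR property;
- $\partial_\theta F_\theta(t)<0$, and $F_\theta(t)$ runs from 1 to 0 as $\theta$ runs over $\mathbb R$.

The ideal limit $U_\tau(t)$ of level $1-\tau$ solves $F_U(t)=\tau$. As a function of $t$ it is an increasing $C^1$ bijection of $\mathbb R$, and its inverse is the quantile curve $\theta\mapsto\xi_\theta(\tau)$.

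With about $1/\tau$ simulations we see almost nothing below this curve. We therefore replace that part of the family by the least favorable continuation. The reversed hazard $\lambda_\theta=g_\theta/F_\theta$ is nondecreasing in $\theta$ by (2.1). Its value on the curve is
$$
h(s)=\lambda_{U_\tau(s)}(s)=g_{U_\tau(s)}(s)/\tau .
$$
Thus $h\le\lambda_\theta$ below $\xi_\theta(\tau)$ and $h\ge\lambda_\theta$ above it. Define
$$
F^\tau_\theta(t)=\exp\Big(-\int_t^\infty\min\{\lambda_\theta(s),h(s)\}\,ds\Big)\ \ge F_\theta(t). \tag{3.3}
$$

**Proposition 5.** *If $F$ is regular, then $F^\tau$ is an MLR family of distribution functions, and $F^\tau_\theta=F_\theta$ on $[\xi_\theta(\tau),\infty)$. For $\alpha\le\tau$ the equation $F_U^\tau(t)=\alpha$ has a unique solution $U=U_\alpha^\tau(t)$, given by*
$$
\int_t^{\xi_U(\tau)}h(s)\,ds=\log\frac\tau\alpha . \tag{3.4}
$$

*Proof.* The agreement above $\xi_\theta(\tau)$ is immediate. Below that point, $F_\theta^\tau(t)=\tau\exp(-\int_t^{\xi_\theta(\tau)}h)$.

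Fix $\tau'\in(\tau,1)$. The integral of $h$ over $[\xi_\theta(\tau),\xi_\theta(\tau')]$ is at least that of $\lambda_\theta$, which is $\log(\tau'/\tau)$. These intervals move to $\pm\infty$ with $\theta$, so $\int h$ diverges at both ends of the line. Hence $F_\theta^\tau$ is a proper distribution function, and (3.4) has a unique solution.

The density of $F_\theta^\tau$ is positive, continuous and piecewise $C^1$. To prove MLR it suffices to show that its logarithmic derivative at $s$ is nondecreasing in $\theta$. For $\theta<U_\tau(s)$ this derivative is $\sigma_\theta(s)=\partial_s\log g_\theta(s)$, which is nondecreasing in $\theta$. For $\theta>U_\tau(s)$ it does not depend on $\theta$, and equals
$$
\frac{h'(s)}{h(s)}+h(s)=\sigma_{U_\tau(s)}(s)+U_\tau'(s)\,\partial_\theta\log\lambda_\theta(s)\Big|_{\theta=U_\tau(s)}\ \ge\ \sigma_{U_\tau(s)}(s).\qquad∎
$$

Fisher, Schweiger and Rosset [2016] analyze the model in which $\xi_\theta(\tau)=\beta_0+\beta_1\theta$ and the density at this quantile is a constant $c$. In that model (3.4) becomes
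$$
U^\tau_\alpha(t)=\frac{t-\beta_0}{\beta_1}+\frac{\tau}{c\beta_1}\log\frac\tau\alpha .
$$
This has the form of exponential tail extrapolation [Breiman, Stone and Kooperberg, 1990], which for a single distribution is justified by a monotone hazard [Barlow and Marshall, 1964]. Here no individual $F_\theta$ is assumed to have any shape. The bound comes from the ordering between parameter values.

### 3.3 Optimality

The next two propositions show that $U^\tau_\alpha$ is, up to logarithmic factors, the best limit available from $1/\tau$ simulations. The lower bound asks for good performance on an interval of observed values, since a procedure may behave arbitrarily at a single one without affecting coverage in continuous families.

**Proposition 6.** *Let $8\alpha<\tau$, and consider a procedure with budget $n\le1/(4\tau)$ that is valid on all MLR families. Let $F$ be regular, and let $t'<t$ satisfy $\int_{t'}^th\ge\log2$. If $P_F^s(\hat U\le z)\ge1/2$ for all $s\in[t',t]$, then $z\ge U^\tau_{8\alpha}(t)$.*

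*Proof.* Suppose not, and choose $\theta$ with $\max\{z,U_\tau(t)\}<\theta<U^\tau_{8\alpha}(t)$. Then $F_\theta^\tau(t)>8\alpha$ and $F_\theta^\tau(t')\le F_\theta^\tau(t)/2$. So $F^\tau_\theta$ gives $[t',t]$ probability more than $4\alpha$.

At each parameter value, $F$ and $F^\tau$ are within $\tau$ in total variation. Coupling the two runs gives $P^s_{F^\tau}(\hat U\le z)\ge1/2-n\tau\ge1/4$ for $s\in[t',t]$. The noncoverage probability in the MLR family $F^\tau$ thus exceeds $\alpha$, a contradiction. ∎

#### 3.3.1 Choosing the ladder

A good ladder alternates between two moderate quantile curves. Each rung solves an ordinary test inversion problem, with $t_{j-1}$ in the role of the observation. Quantile regression could be used for this step without affecting coverage. We use bisection, which is simple to analyze without a linear model.

Let $16\alpha\le\tau\le1/2$, let $A\ge2$ be a crude bound on the search range, and put $\ell=\log(A/\alpha)$. With $C_0$ a large absolute constant, set
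$$
b=\frac a{120},\quad J=\Big\lceil\log_2\frac1b\Big\rceil,\quad B=\Big\lceil\frac{8J}\tau\Big\rceil,\quad d=\Big\lceil\log_2\frac{128A^2}\tau\Big\rceil,\quad m=\Big\lceil\frac{C_0\log\ell}\tau\Big\rceil .
$$

> **Algorithm 2: Building the ladder**
>
> Set $t_0=t$ and $\theta_0=-\infty$. For $j=1,\dots,J$:
>
> 1. Bisect $[-A,A]$ for at most $d$ steps. At each midpoint draw $m$ values, and let $\hat v$ be the fraction that are at most $t_{j-1}$. Move right if $\hat v>7\tau/32$ and left if $\hat v<5\tau/32$. Otherwise accept the midpoint as $\theta_j$.
> 2. If a point was accepted, draw $m$ new values at $\theta_j$, and let $t_j$ be their sample quantile of order $3\tau/4$.
> 3. If no point was accepted, or $\theta_j\le\theta_{j-1}$, or $t_j<t_{j-1}$, discard rung $j$ and leave the loop.
>
> Apply Algorithm 1 to the rungs that were kept.

**Proposition 7.** *Algorithm 2 is valid on all MLR families and uses at most $C\tau^{-1}\ell^2\log\ell$ simulations, where $C$ is an absolute constant. Let $\alpha'=a/1000$. Suppose that $F$ is regular, that $|\partial_\theta F_\theta(s)|\le A$ for $|\theta|\le A$ and all $s$, and that $U_\tau(t)$ and $U^\tau_{\alpha'}(t)$ lie in $[-A,A]$. Then*
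$$
P_F^t\big(\hat U\le U^\tau_{\alpha'}(t)\big)\ge0.9 .
$$

*Proof.* Validity follows from Proposition 3. The cost is at most $J(d+1)m+JB$, and $J,d=O(\ell)$.

For a bisection step at $\theta$, write $v=F_\theta(t_{j-1})$. Let $\mathcal E$ be the event that:

- every bisection step with $v\le\tau$ has $|\hat v-v|\le\tau/64$;
- every bisection step with $v>\tau$ has $\hat v>\tau/2$;
- every $t_j$ satisfies $F_{\theta_j}(t_j)\in[\tau/2,\tau]$.

By Chernoff's bound, each of the $O(\ell^2)$ batches violates its requirement with conditional probability at most $2e^{-c_0m\tau}$, for an absolute $c_0>0$. Hence $\Pr(\mathcal E)\ge0.95$ when $C_0$ is large. We condition on a pilot run in $\mathcal E$.

An accepted point satisfies $F_{\theta_j}(t_{j-1})\in[\tau/8,\tau/4]$, so it passes both order checks in step 3. Put $\Pi_0=\tau$. We have $\Pi_1=F_{\theta_1}(t_0)$, and $\Pi_j/\Pi_{j-1}=F_{\theta_j}(t_{j-1})/F_{\theta_{j-1}}(t_{j-1})$ for $j\ge2$. Therefore
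$$
\Pi_j\le\Pi_{j-1}/2. \tag{3.5}
$$

Suppose that $j-1$ rungs have been built and that $\Pi_{j-1}>b$. For $i<j$ we have $t_i\le\xi_{\theta_i}(\tau)$, so $h\le\lambda_{\theta_i}$ on $[t_{i-1},t_i]$. By (3.3), every $\theta$ with $F_\theta(t_{j-1})\ge\tau/8$ satisfies
$$
F^\tau_\theta(t)\ge F_\theta(t_{j-1})\exp\Big(-\int_t^{t_{j-1}}h\Big)\ge\frac\tau8\prod_{i<j}\frac{F_{\theta_i}(t_{i-1})}{F_{\theta_i}(t_i)}\ge\frac{\Pi_{j-1}}8>\alpha' .
$$
Every such $\theta$ is therefore at most $U^\tau_{\alpha'}(t)$.

In particular, the root $\theta^*$ of $F_\theta(t_{j-1})=3\tau/16$ lies between $U_\tau(t)$ and $U^\tau_{\alpha'}(t)$, and hence in $[-A,A]$. On $\mathcal E$ each move of the bisection keeps $\theta^*$ in the bracket. If step $d$ is reached, then $|v-3\tau/16|\le2A^22^{-d}\le\tau/64$, and the midpoint is accepted. So rung $j$ is built, and $\theta_j\le U^\tau_{\alpha'}(t)$.

By (3.5) the ladder thus reaches a first index $k\le J$ with $\Pi_k\le b$, and $\theta_k\le U^\tau_{\alpha'}(t)$. Proposition 2 gives $EP_j\le(1+1/J)^J\Pi_j\le e\Pi_j$ for every rung. By Markov's inequality and (3.5),
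$$
\Pr(\hat U>\theta_k)\le\sum_{j\ge k}\frac{e\Pi_j}a\le\frac{2eb}a<0.05 .\qquad∎
$$

Algorithm 2 is told nothing about $F$ beyond the bound $A$. Proposition 6, in contrast, applies even to a valid procedure that was designed with the true $F$ in mind.

## 4. Evaluation in Location Families

For location families we can obtain sharp constants. Let $F_\theta(t)=G(t-\theta)$, where $G$ has a positive, continuously differentiable, log-concave density $g$. This family is regular. Put $\lambda=g/G$ and
$$
\rho(u)=-G^{-1}(e^{-u}),\qquad u>0,
$$
so that the ideal limit is $t+\rho(L)$. Since $\rho'(u)=1/\lambda(-\rho(u))$ and $\lambda$ is nonincreasing, $\rho$ is increasing and concave. We assume that
$$
\rho'(u+1)/\rho'(u)\to1\quad\text{as }u\to\infty, \tag{4.1}
$$
which holds for the normal and logistic distributions.

Define the *optimal width* $w(n,\alpha)$ as the infimum of the numbers $w$ for which some procedure with budget $n$, valid on all MLR families, satisfies
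$$
P_F^t(\hat U\le t+w)\ge1/2\quad\text{for every }t. \tag{4.2}
$$
The procedure may be tuned to $G$, but its coverage may not depend on $G$ being correct. All limits below are as $\alpha\to0$.

### 4.1 When the budget grows faster than $\log(1/\alpha)$

**Proposition 8.** *If $n/L\to\infty$, then*
$$
w(n,\alpha)\sim W:=\rho(u)+(L-u)\rho'(u),\qquad u=\min\{L,\ \log(n/L)\}.
$$

*Proof.* Concavity gives $W\ge\rho(L)\to\infty$ and $W\ge\rho(1)+(L-1)\rho'(u)$. Hence
$$
L\rho'(u)\le(1+o(1))W. \tag{4.3}
$$

*Upper bound.* Fix $\varepsilon\in(0,1/2)$. Set $v=u-\log(8e/\varepsilon)$, $J=\lceil(1+\varepsilon)L-v\rceil$ and $B=\lfloor n/J\rfloor$. For small $\alpha$ we have $v>0$ and $J\le2L$. Use Algorithm 1 with
$$
\theta_j=t_{j-1}+\rho(v+1),\qquad t_j=\theta_j-\rho(v).
$$
Then $F_{\theta_j}(t_{j-1})=e^{-v-1}$ and $F_{\theta_j}(t_j)=e^{-v}$, so $\Pi_J=e^{-v-J}\le\alpha^{1+\varepsilon}$. Also $(B+1)e^{-v-1}\ge e^{u-v-1}/2=4/\varepsilon$. By Proposition 2,
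$$
EP_J\le\alpha^{1+\varepsilon}(1+\varepsilon/4)^{2L}\le\alpha^{1+\varepsilon/2}=o(a).
$$
Thus $\hat U\le\theta_J$ with probability tending to one, uniformly in $t$. By (4.1), $\rho'(v)\sim\rho'(u)$, and so
$$
\theta_J-t\le\rho(v)+J\rho'(v)\le W+(\varepsilon+o(1))L\rho'(u).
$$
Apply (4.3) and let $\varepsilon\to0$.

*Lower bound.* For the moment let $u>0$ be arbitrary, and put $\tau=e^{-u}$ and $\mu=1/\rho'(u)$. Here $h\equiv\mu$, so $F^\tau$ is a location family. Its error distribution $G_u$ has reversed hazard $\min(\lambda,\mu)$, and
$$
G_u(-w)\ge\exp\{-u-\mu(w-\rho(u))_+\}.
$$
Its density $g_u$ equals $g$ above $-\rho(u)$. Below that point,
$$
\frac g{g_u}=\frac{\lambda G}{\mu G_u}\le\frac\lambda\mu . \tag{4.4}
$$
A draw from $G$, conditioned to lie below $-\rho(u)$, has the law of $-\rho(u+Z)$ with $Z$ standard exponential. The Kullback–Leibler divergence $K(u)=\int g\log(g/g_u)$ therefore satisfies
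$$
K(u)\le e^{-u}E\log\frac{\rho'(u)}{\rho'(u+Z)}\le e^{-u}E(Z+1)\sup_{x\ge u}\log\frac{\rho'(x)}{\rho'(x+1)}=o(e^{-u}) \tag{4.5}
$$
as $u\to\infty$.

Under either family, the run is the same function of $t$, the internal randomization and $n$ independent errors. The divergence between the two runs is thus at most $nK(u)$. If an event has probabilities $p$ and $q$ in the two runs, data processing gives $p\log(1/q)\le nK(u)+\log2$. So (4.2) implies
$$
P^t_{F^\tau}(\hat U\le t+w)\ge\tfrac14e^{-2nK(u)}.
$$
Validity on $F^\tau$ at $\theta=0$ now gives $\alpha\ge\frac14G_u(-w)e^{-2nK(u)}$. Consequently, for every $u>0$,
$$
(w-\rho(u))_+\ge\rho'(u)\,\{L-u-2nK(u)-\log4\}. \tag{4.6}
$$

Return to the value of $u$ in the statement. Validity on $F$ itself gives $G(-w)\le2\alpha$, so $w\ge\rho(L-\log2)\ge\rho(u)-O(1)$. This settles the case $u=L$. Otherwise $ne^{-u}=L$, and $nK(u)=o(L)$ by (4.5). Then (4.6) gives $w\ge W-o(L)\rho'(u)-O(1)$, which is $(1-o(1))W$ by (4.3). ∎

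**The logistic mean.** Here $\rho(u)=\log(e^u-1)$ and $\rho'(u)=1/(1-e^{-u})$. Thus $w(n,\alpha)\sim L\sim\rho(L)$ whenever $n/L\to\infty$.

This condition is also necessary. Since $\rho'\ge1$, the first inequality in (4.5) gives $K(u)=O(e^{-2u})$. If $n=O(L)$ along a subsequence, then (4.6) with a large fixed $u$ gives $\liminf w/L\ge\rho'(u)(1-O(e^{-2u}))>1$ along it.

**The normal mean.** Here $\rho(u)\sim\sqrt{2u}$ and $\rho'(u)\sim1/\sqrt{2u}$, so $w(n,\alpha)\sim(L+u)/\sqrt{2u}$. For $n=\lceil\alpha^{-\gamma}\rceil$ with $0<\gamma\le1$,
$$
\frac{w(n,\alpha)}{\rho(L)}\to\frac{1+\gamma}{2\sqrt\gamma}.
$$
Reducing the budget from $1/\alpha$ to its square root costs about 6% in width in the limit.

The loss is larger at levels used in practice. Take the five-sigma level $\alpha=\Phi(-5)$, for which $a>1.5\cdot10^{-8}$, with $J=8$, $B=1000$, $t_j=t+j$ and $\theta_j=t+j+1.5$. Proposition 2 gives $EP_8<1.3\cdot10^{-9}$. So 8,000 simulations yield a valid limit of at most $t+9.5$ with probability above 0.9, against the ideal $t+5$. By Proposition 1, a valid sign procedure needs more than three million simulations to return a finite limit with this probability for every $t$.

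### 4.2 When the budget is at most of order $\log(1/\alpha)$

With fewer simulations the width must grow, but a finite limit remains possible. If its parameter value is chosen at random, even a single simulation is enough, at any level.

**Proposition 9.** *If $n/L$ is bounded away from $0$ and $\infty$, then $w(n,\alpha)$ is of exact order $L$. If $n\ge1$ and $n/L\to0$, then*
$$
w(n,\alpha)=n\,\alpha^{-(1+o(1))/n}.
$$

*Proof. Upper bounds.* Fix $\varepsilon\in(0,1/2)$ and $r$ with $G(r)-G(-r)\ge1-\varepsilon$. Let $M=\lceil a^{-1/((1-2\varepsilon)n)}\rceil$ and $z=t+2rMn$. Divide $(t,z]$ into $n$ blocks, each consisting of $M$ cells of length $2r$. In each block choose a cell uniformly at random and simulate once, with the parameter set to the midpoint of the cell. Call it a hit if the result falls in that cell. With $H$ the number of hits, return $z$ if $(1+M)^H\ge1/a$, and $\infty$ otherwise.

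To check validity, let $\tilde F$ be any MLR family, with $\theta>z$ and $\tilde F_\theta(t)>0$. By (2.1), a chosen cell $(x,y]$ is hit with probability at most $q=1-\tilde F_\theta(x)/\tilde F_\theta(y)$. Each block therefore contributes to $E(1+M)^H$ a factor of at most
$$
1+\sum q\le\prod(1-q)^{-1},
$$
where the sum and product run over its cells. The product over all blocks telescopes and is at most $1/\tilde F_\theta(t)$. Markov's inequality gives (3.2), which is trivial for $\theta\le z$, and validity follows as in Proposition 3.

Under the location family, there are at most $2\varepsilon n$ misses with probability at least $1/2$, and then $z$ is returned. Thus
$$
w(n,\alpha)\le4rn\,a^{-1/((1-2\varepsilon)n)} .
$$
Since $\log(1/a)\sim L$ and $\varepsilon$ is arbitrary, both upper bounds follow.

*Lower bounds.* If $n=O(L)$, choose a fixed $u$ so large that $2nK(u)\le L/2$. Then (4.6) bounds $w$ below by a positive multiple of $L$.

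Now let $n/L\to0$, and suppose that (4.2) holds. It also holds with $\bar w=\max\{w,\,n,\,n/\lambda(0)\}$. The function $\lambda$ is continuous and tends to zero at $+\infty$, so we can choose $u$ with $\mu=n/\bar w\le1$. The reversed hazard of $G_u$ is at most $\mu$, and hence $G_u(-\bar w)\ge G(0)e^{-n}$.

By (4.4), the log likelihood ratio of the $n$ errors $X_i$ is at most $n\log(1/\mu)+\sum_i\log_+\lambda(X_i)$. Under $G$ the variable $G(X_i)$ is uniform, so $E\log_+\lambda(X_i)\le\kappa:=1+\log_+\sup g$. With probability at least $3/4$ the likelihood ratio is therefore at most $\mu^{-n}e^{4\kappa n}$. Intersecting this event with the one in (4.2), and using validity on $F^\tau$ at $\theta=0$, we get
$$
\alpha\ge\tfrac14G(0)\,e^{-n}\mu^ne^{-4\kappa n}.
$$
So $\bar w\ge c_Gn\alpha^{-1/n}$ for a constant $c_G>0$. Since $\alpha^{-1/n}\to\infty$, this forces $\bar w=w$ for small $\alpha$, and the bound follows. ∎

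## 5. Confidence Limits for the Mutation Rate

The MLR property can often be read from the structure of a model without computing its likelihood. We illustrate this with the application of Fisher, Schweiger and Rosset [2016].

In the standard coalescent with infinitely many sites and $k\ge2$ sampled sequences, the number $S$ of segregating sites is Poisson with mean $\theta\Lambda$ given the genealogy. Here $\theta$ is the scaled mutation rate, and $\Lambda=\sum_{i<k}Z_i/i$ with $Z_i$ independent standard exponentials. The estimator of Watterson [1975] is a constant multiple of $S$.

**Proposition 10.** *The Watterson estimator has a monotone likelihood ratio in $\log\theta$.*

*Proof.* The variable $\Lambda$ is distributed as the maximum of $k-1$ standard exponentials. So $\log\Lambda$ has density
$$
\varphi(z)=(k-1)\,e^{z-e^z}\big(1-e^{-e^z}\big)^{k-2}.
$$
With $x=e^z$, its logarithmic derivative is $1-x+(k-2)x/(e^x-1)$, which is decreasing. Thus $\varphi$ is log-concave. Now
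$$
\Pr\nolimits_\theta(S=s)=\int\frac{e^{sy-e^y}}{s!}\,\varphi(y-\log\theta)\,dy .
$$
The first kernel is totally positive of order two in $(s,y)$, and the second in $(y,\log\theta)$. The composition of two such kernels is again totally positive of order two [Karlin, 1968], which is the MLR property. ∎

Propositions 3 and 4 therefore apply to both ends of an interval for the mutation rate. Propositions 6–9 are stated for continuous estimators and do not cover $S$. In this basic model the law of $S$ is also available in closed form [Tavaré, 1984]. For other demographic histories, the same proof applies whenever the logarithm of the total branch length has a log-concave density.

## 6. Discussion

At a fixed level, the quantile regression of Fisher, Schweiger and Rosset has the same asymptotic variance in location families as a search that uses only signs. At extreme levels the simulated values are worth an exponential factor in the budget, provided that the likelihood ratio is monotone. The best limit is then an extrapolation of a moderate quantile curve, and Algorithm 1 certifies that extrapolation in finite samples.

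A poorly chosen ladder costs width but not coverage, so fitted quantile lines can be used to propose the rungs even when linearity is in doubt. The ordering assumption is different. By Proposition 1(a), a budget far below $1/\alpha$ cannot protect against its failure, and it has to be justified from the model.

Several points remain open. Propositions 6 and 7 differ by logarithmic factors. The ladders that attain the sharp constant in Proposition 8 are tuned to $G$. We have not found the constant when $n$ is proportional to $\log(1/\alpha)$, and we have not treated nuisance parameters.
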